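\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\begin{document}

\title{A Short Proof of the Equilibrium Threshold Theorem for an M/M/1 Feedback Queue with Discounted Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Customers arrive at an M/M/1 queue, observe its length, and choose whether to join. A customer whose service fails goes to the back of the queue, and the reward for a successful service is discounted over time. Taylor and Wang (2025) determined the symmetric Nash equilibrium threshold of this game using matrix-analytic methods and two coupling arguments.

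We prove their theorem from the first-step equation alone, by an induction whose only hypothesis is that a longer queue is no better than a shorter one. When the discount rate and the cost of joining are positive and the success probability lies in $(0,1)$, the proof also shows that the equilibrium is unique apart from one explicit tie. Under the same assumptions, it covers threshold strategies with reneging to an outside option, and a deadline payoff without reneging.
\end{abstract}

\section{Introduction}

In the observable queue of \citet{N69}, a customer can decide whether to join without knowing what later arrivals will do. This is no longer so when later arrivals can delay her, as in the processor-sharing system of \citet{AS98} or in a queue with feedback. To find an equilibrium, one then has to show that her payoff falls both with her joining position and with the threshold used by the others.

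For the Bernoulli feedback queue with linear waiting costs, these properties were established by coupling in \citet{CB05} and \citet{BC13}. \citet{FTW21} gave an alternative proof in the M/M/1 case and added reneging. They remarked that strict monotonicity in the position needs a more intricate calculation, which they omitted.

\citet{TW25} replaced the linear cost by a discounted reward. Their main result, Theorem~1 of that paper, gives the equilibrium threshold in four cases. The proof represents the payoffs as the solution of a matrix equation, inverts the matrix by Perron--Frobenius theory, and compares its entries through two couplings, with five and four sample-path cases. For monotonicity in the threshold, continuity and strictness, it refers to arguments in \citet{FTW21}.

In this paper we give a self-contained proof without couplings or matrices. It rests on two observations.
\begin{enumerate}
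\item Except for the customer's own service completion, each event replaces her value by an average of its values at two consecutive queue lengths. Such averaging preserves monotonicity in the queue length, whatever the weights are.
\item Her own service completion requires monotonicity in the joining position. This need not be added to the induction hypothesis. It follows in one line from monotonicity in the queue length, because a longer horizon can only increase her reward.
\end{enumerate}
Since the weights are arbitrary, we never distinguish between states below, at and above the threshold, and the same induction serves with and without reneging. It also gives strict monotonicity in the position at no extra cost.

Induction on the horizon is a standard way to prove monotonicity; see \citet{K06}, and see \citet{DV91} for monotonicity in an admission threshold. The first-step equation and the form of the equilibrium are taken from \citet{FTW21} and \citet{TW25}. Our second observation does the job of the step in \citet[Lemma~1]{TW25} in which one of two queues is frozen. We have not examined the proofs in the reports of Brooms and Collins or in the appendix of \citet{FTW21}, and we claim no priority for using induction in this model.

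The paper proceeds as follows. Section~\ref{sec:prelim} describes the game. Section~\ref{sec:N} contains the whole proof of the main theorem, in which customers cannot renege (the $N$-case). Section~\ref{sec:R} treats reneging (the $R$-case), and Section~\ref{sec:dist} treats the deadline payoff.

\section{Background and Preliminaries}\label{sec:prelim}

Customers arrive in a Poisson stream of rate $\lambda>0$ at a single first-come-first-served server. Service attempts are exponential with rate $\mu>0$. Each attempt succeeds independently with probability $q$, and a failure sends the customer to the back of the queue. A customer who joins and has sojourn time $W$ obtains the payoff $e^{-\alpha W}-v$, while balking yields $0$. We assume that
\[
\alpha>0,\qquad v>0,\qquad 0<q<1,
\]
and comment on the boundary values after Theorem~\ref{thm:N}. We choose the unit of time so that
\[
\lambda+\mu+\alpha=1,
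\]
which does not change any payoff, and we put $\beta=\mu/(\mu+\alpha)<1$.

A \emph{joining strategy} is a sequence $u=(u_1,u_2,\ldots)$ in $[0,1]$. Here $u_i$ is the probability of joining for a customer who would take position $i$.

\begin{definition}[Threshold strategy; \citealp{H96}]
For $x\ge0$, the strategy $\mathcal T(x)$ is given by $u_i=\min\{1,\max\{0,x-i+1\}\}$.
\end{definition}

Each $u_i$ is thus continuous and nondecreasing in $x$. Let $z_i$ be the expected payoff of a tagged customer who joins in position $i$ when all the others use $u$. The strategy $u$ is a \emph{symmetric Nash equilibrium} if it is a best response to itself, that is, if for every $i$
\begin{equation}\label{eq:NE}
u_i>0\ \Longrightarrow\ z_i\ge0,\qquad\qquad u_i<1\ \Longrightarrow\ z_i\le0 .
\end{equation}
When $u=\mathcal T(x)$ we write $z_i^{(x)}$ for $z_i$. This is $z^{(x)}_{i,i}(\alpha)$ in the notation of \citet{TW25}.

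\section{The Case Without Reneging}\label{sec:N}

We say that the tagged customer is in state $(i,j)$, $1\le i\le j$, if she holds position $i$ and there are $j$ customers in the system. Let $W_{i,j}$ be her remaining sojourn time and put
\[
h(i,j)=\mathbb E\,e^{-\alpha W_{i,j}}>0,\qquad\text{so that}\qquad z_i=h(i,i)-v .
\]
Let $r_j$ be the probability that another customer, whose attempt ends when $j$ customers are present, goes to the back of the queue. In the $N$-case $r_j=1-q$. In the $R$-case we shall have $r_j=(1-q)u_j$, and the two lemmas below cover this too.

An \emph{event} is an arrival, whether or not it joins, or the end of a service attempt. The two kinds of event act on functions $f$ of the state by
\begin{align*}
Af(i,j)&=(1-u_{j+1})\,f(i,j)+u_{j+1}\,f(i,j+1),\\
Sf(i,j)&=\begin{cases}
(1-r_j)\,f(i-1,j-1)+r_j\,f(i-1,j), & i\ge2,\\
q+(1-q)\,f(j,j), & i=1.
\end{cases}
\end{align*}
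Let $K$ be the number of events up to and including the tagged customer's departure, and let $h_n(i,j)=\mathbb E[e^{-\alpha W_{i,j}};\,K\le n]$. The expected discount factor until the next event is $(\lambda+\mu)/(\lambda+\mu+\alpha)=\lambda+\mu$. Conditioning on that event gives
\begin{equation}\label{eq:rec}
h_0=0,\qquad h_{n+1}=\lambda Ah_n+\mu Sh_n,\qquad h=\lambda Ah+\mu Sh .
\end{equation}
From the definition of $h_n$, and because $W_{i,j}$ exceeds the time of the $n$th event when $K>n$,
\begin{equation}\label{eq:conv}
h_n\le h_{n+1}\le h\le h_n+(\lambda+\mu)^n .
\end{equation}

Both $A$ and $S$ preserve pointwise inequalities between functions. If $f$ is nonincreasing in $j$, then, since an average lies between its two terms,
\begin{equation}\label{eq:avg}
\begin{aligned}
f(i,j)&\ge Af(i,j)\ge f(i,j+1),\\
f(i-1,j-1)&\ge Sf(i,j)\ge f(i-1,j)\qquad(i\ge2).
\end{aligned}
\end{equation}
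For such an $f$, raising $u$ or $r$ moves weight to the smaller term, so it can only lower $Af$ and $Sf$.

\begin{lemma}\label{lem:mono}
For arbitrary sequences $u$ and $r$ in $[0,1]$, the following hold for $h$ and for every $h_n$:
\begin{enumerate}
\item[(a)] $h(i,j)\ge h(i,j+1)$;
\item[(b)] $h(i+1,i+1)\le\beta\,h(i,i)$;
\item[(c)] $h(i,j)$ is nonincreasing in $u$ and in $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $h_n$ satisfies (a), as $h_0$ does. By \eqref{eq:conv}, \eqref{eq:rec} and \eqref{eq:avg},
\[
h_n(i+1,i+1)\ \le\ h_{n+1}(i+1,i+1)\ \le\ \lambda\,h_n(i+1,i+1)+\mu\,h_n(i,i).
\]
Since $1-\lambda=\mu+\alpha$, this is (b) for $h_n$. Now $Ah_n(i,j)$ and, for $i\ge2$, $Sh_n(i,j)$ are nonincreasing in $j$ by \eqref{eq:avg}. So is $Sh_n(1,j)$, by (b). Hence $h_{n+1}$ satisfies (a), which proves (a) and (b) for all $n$.

For (c), let primes refer to sequences $u'\ge u$ and $r'\ge r$. If $h_n\ge h_n'$, as holds for $n=0$, then (a) gives $Ah_n\ge A'h_n\ge A'h'_n$, and likewise $Sh_n\ge S'h_n'$. Hence $h_{n+1}\ge h'_{n+1}$. Letting $n\to\infty$ gives all three statements for $h$.
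\end{proof}

The next lemma collects what we need about threshold strategies. Part (b) is used only for uniqueness.

\begin{lemma}\label{lem:thr}
Let $u=\mathcal T(x)$, with either $r_j\equiv1-q$ or $r_j\equiv(1-q)u_j$.
\begin{enumerate}
\item[(a)] The payoff $z_i^{(x)}$ is strictly decreasing in $i$, and tends to $-v$ as $i\to\infty$, uniformly in $x$. It is continuous and nonincreasing in $x$, and $z_1^{(x)}$ is constant for $0\le x\le1$.
\item[(b)] If $1\le x<y$ and $m=\lfloor x\rfloor$, then $z_{m+1}^{(x)}>z_{m+1}^{(y)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The monotonicity statements and the limit follow from Lemma~\ref{lem:mono}(b),(c) and $0<h\le1$. Each $h_n(i,i)$ is continuous in $x$ by \eqref{eq:rec}, and $h_n\to h$ uniformly by \eqref{eq:conv}. If $x\le1$, nobody joins a customer who is alone, so her payoff does not depend on $x$.

(b) Let primes refer to $y$. As in Lemma~\ref{lem:mono}(c), we have $Ah\ge A'h'$ and $Sh\ge S'h'$. By \eqref{eq:rec}, it follows that $h>h'$ at any state where one of these two inequalities is strict.

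Since $h(m,m)>h(m+1,m+1)$, we have $Sh(1,m)>Sh(1,m+1)$. Hence $h(1,m)>h(1,m+1)$, by \eqref{eq:rec} and \eqref{eq:avg}. As $u'_{m+1}>u_{m+1}$, this gives $Ah>A'h\ge A'h'$ at $(1,m)$, and so $h>h'$ there. The strict inequality now passes along the states
\[
(1,m),\ (2,m),\ \ldots,\ (m,m),\ (m+1,m+1).
\]
Indeed, at each state after the first, $S$ gives the preceding state a positive weight, namely $r_m=1-q$ or $1-r_{m+1}\ge q$. Thus $Sh>Sh'\ge S'h'$ at that state.
\end{proof}

Under $\mathcal T(x)$, the first position with $u_i<1$ is $\lfloor x\rfloor+1$, and the last with $u_i>0$ is $\lceil x\rceil$. Since the payoff decreases with the position, \eqref{eq:NE} says that $\mathcal T(x)$ is an equilibrium if and only if
\begin{equation}\label{eq:crit}
z^{(x)}_{\lfloor x\rfloor+1}\ \le\ 0\ \le\ z^{(x)}_{\lceil x\rceil},
\end{equation}
where the second inequality is dropped when $x=0$.

\begin{theorem}[\citealp{TW25}, Theorem 1, with uniqueness]\label{thm:N}
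In the $N$-case, the Nash equilibrium threshold is
\begin{equation}\label{eq:xe}
x_e=\begin{dcases}
0, & \text{if } z_1^{(0)}<0,\\
\text{any }\zeta_0\in[0,1], & \text{if } z_1^{(0)}=0,\\
m, & \text{if } z_{m+1}^{(m)}\le0\le z_m^{(m)},\quad m=1,2,\ldots,\\
\chi_m, & \text{if } z_{m+1}^{(m+1)}<0<z_{m+1}^{(m)},\quad m=1,2,\ldots,
\end{dcases}
\end{equation}
where $\chi_m\in(m,m+1)$ is the unique zero of $x\mapsto z_{m+1}^{(x)}$. At least one of the cases applies, and there are no other symmetric equilibria. The equilibrium is unique unless $z_1^{(0)}=0$.
\end{theorem}

\begin{proof}
\begin{itemize}
\item \emph{The listed thresholds are equilibria.} In the first and third cases, the hypothesis gives \eqref{eq:crit} directly. In the second, \eqref{eq:crit} holds because $z_2^{(x)}<z_1^{(x)}=0$ for $0\le x\le1$. In the fourth, Lemma~\ref{lem:thr} shows that $z_{m+1}^{(x)}$ has exactly one zero, which lies in $(m,m+1)$. Both sides of \eqref{eq:crit} vanish there.

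\item \emph{Some case applies.} Suppose that $z_1^{(0)}>0$, so that $z_1^{(1)}>0$. By Lemma~\ref{lem:thr}(a), there is a largest $m\ge1$ with $z_m^{(m)}\ge0$. The third case applies if $z_{m+1}^{(m)}\le0$, and the fourth applies otherwise.

\item \emph{There are no other equilibrium thresholds.} Let $x<y$ both satisfy \eqref{eq:crit}, and put $m=\lfloor x\rfloor$. Then $m+1\le\lceil y\rceil$, so
\begin{equation}\label{eq:chain}
0\ \ge\ z_{m+1}^{(x)}\ \ge\ z_{m+1}^{(y)}\ \ge\ z_{\lceil y\rceil}^{(y)}\ \ge\ 0 .
\end{equation}
Equality must hold throughout. Lemma~\ref{lem:thr}(b) forces $m=0$, and Lemma~\ref{lem:thr}(a) then forces $\lceil y\rceil=1$. Hence $x,y\in[0,1]$ and $z_1^{(0)}=z_1^{(x)}=0$, which is the second case.

\item \emph{Every symmetric equilibrium is a threshold strategy.} For any $u$, Lemma~\ref{lem:mono}(b) shows that $z_i$ decreases strictly to $-v$. So \eqref{eq:NE} can hold only if $u=\mathcal T(x)$ for some $x$. \qedhere
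\end{itemize}
\end{proof}

The boundary values need no further argument. If $\alpha=0$ or $q=1$, then $z_i^{(x)}=\beta^i-v$ does not depend on $x$. The fourth case of \eqref{eq:xe} is then empty, and the other three give equilibria directly from \eqref{eq:crit}, although ties can destroy uniqueness. If $\alpha>0$ and $v=0$, joining is always strictly profitable and none of the cases occurs.

\section{The Case With Reneging}\label{sec:R}

A customer may now leave after a failed attempt, and she uses the same threshold for rejoining as for joining. Thus $r_j=(1-q)u_j$. \citet{TW25} describe $v$ both as an admission fee and as the value of an outside option. Nobody would gain by reneging if $v$ were a sunk fee, so we adopt the second reading: a customer who balks or reneges collects $v$ at that moment. Deciding whether to rejoin in position $i$ is then the same problem as deciding whether to join there.

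Let the others use $\mathcal T(x)$, and let $\widehat z_i^{(x)}=h(i,i)-v$ be the payoff of a tagged customer who never reneges. In each payoff appearing in \citet[Theorem~2]{TW25}, the tagged customer's own threshold is an integer that the queue length cannot exceed, so those payoffs coincide with ours.

Let $H(i,j)\ge h(i,j)$ be her expected discounted reward if she reneges optimally. It satisfies the last equation of \eqref{eq:rec}, with $f(j,j)$ replaced by $\max\{v,f(j,j)\}$ in the definition of $Sf(1,j)$. The strategy $\mathcal T(x)$ is an equilibrium if \eqref{eq:NE} holds with $H(i,i)-v$ in place of $z_i$.

\begin{lemma}\label{lem:R}
In the $R$-case, $\mathcal T(x)$ is an equilibrium if and only if \eqref{eq:crit} holds with $\widehat z$ in place of $z$.
\end{lemma}

\begin{proof}
Put $c=\max\{1,\lceil x\rceil\}$. No other customer joins or rejoins beyond position $c$. Hence, starting from any $(i,i)$, the tagged customer visits only diagonal states and states with $j\le c$, and all her later decisions concern positions $k\le c$. Suppose that
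\begin{equation}\label{eq:stay}
H(k,k)\ge v\qquad\text{for all }k\le c .
\end{equation}
Then on these states $H$ and $h$ are bounded fixed points of the same contraction $\lambda A+\mu S$. So $H(i,i)-v=\widehat z_i^{(x)}$ for all $i$.

Let $x>0$. If $\mathcal T(x)$ is an equilibrium, then \eqref{eq:stay} holds because $u_k>0$ for $k\le c$. If $\widehat z$ satisfies \eqref{eq:crit}, then \eqref{eq:stay} holds because $H(k,k)\ge h(k,k)\ge h(c,c)\ge v$. Under either assumption, therefore, $H(i,i)-v=\widehat z_i^{(x)}$ for all $i$, and the two assumptions are equivalent as in Section~\ref{sec:N}.

Let $x=0$. Then $H(i,i)=\beta^{i-1}H(1,1)$, so $\mathcal T(0)$ is an equilibrium if and only if $H(1,1)\le v$. This implies $h(1,1)\le v$. Conversely, if $H(1,1)>v$, then \eqref{eq:stay} holds and $h(1,1)=H(1,1)>v$.
\end{proof}

\begin{theorem}[\citealp{TW25}, Theorem 2, with uniqueness]\label{thm:R}
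In the $R$-case, the equilibrium thresholds $\widehat x_e$ are exactly those given by \eqref{eq:xe} with $\widehat z$ in place of $z$. One always exists, and it is unique unless $\widehat z_1^{(0)}=0$.
\end{theorem}

\begin{proof}
The first three steps in the proof of Theorem~\ref{thm:N} use only Lemma~\ref{lem:thr} and \eqref{eq:crit}. Both are available for $\widehat z$.
\end{proof}

Note that $\widehat z_1^{(0)}=z_1^{(0)}$, so the tie occurs in both cases or in neither. Outside it, we recover the comparison in \citet[Corollary~3]{TW25}.

\begin{corollary}
If $z_1^{(0)}\ne0$, then $\widehat x_e\ge x_e$.
\end{corollary}

\begin{proof}
Reneging lowers $r$, so $\widehat z_i^{(x)}\ge z_i^{(x)}$ by Lemma~\ref{lem:mono}(c). If $\widehat x_e<x_e$, then \eqref{eq:chain} therefore holds with $x=\widehat x_e$ and $y=x_e$. As before, this forces $z_1^{(0)}=0$.
\end{proof}

\section{The Sojourn Time Distribution}\label{sec:dist}

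\citet[Section~6]{TW25} also state the analogue of \eqref{eq:xe} for a customer who joins when her probability of finishing by a deadline is high enough. This follows from what we have already proved.

\begin{theorem}
Let $\Xi>0$ and $0<\gamma<1$. In the $N$-case, Theorem~\ref{thm:N} remains true when the payoff $z_i$ is replaced by $\mathbb P(W_{i,i}\le\Xi)-\gamma$.
\end{theorem}

\begin{proof}
Keep any $\alpha>0$ as an auxiliary parameter, and put $s=\lambda+\mu$. Let $F_n(i,j)=\mathbb P(K\le n)$ for the initial state $(i,j)$. These functions increase with $n$ and obey the recursion for $h_n$, with $(\lambda,\mu,\alpha)$ replaced by $(\lambda/s,\mu/s,0)$. The inductions in Lemma~\ref{lem:mono} do not use $\alpha>0$, so every $F_n$ satisfies that lemma with $\beta=1$. Since $K$ is independent of the event times,
\[
h(i,i)=\sum_{n\ge0}(1-s)s^n\,F_n(i,i),\qquad
\mathbb P(W_{i,i}\le\Xi)=\sum_{n\ge0}e^{-s\Xi}\frac{(s\Xi)^n}{n!}\,F_n(i,i).
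\]

Each comparison of positions or of strategies that we made for $h(i,i)$ holds weakly for every $F_n(i,i)$. If it is strict for $h$, it is strict for some $F_n$. All the weights above are positive, so it is then strict for $\mathbb P(W_{i,i}\le\Xi)$ as well. Continuity in $x$, and constancy on $[0,1]$ when $i=1$, hold for each $F_n$ and pass to the sum. Finally, $\mathbb P(W_{i,i}\le\Xi)\le e^{\alpha\Xi}h(i,i)\le e^{\alpha\Xi}\beta^{i-1}$, which tends to $0$ uniformly in the strategy. These are all the properties used in the proof of Theorem~\ref{thm:N}.
\end{proof}

\end{document}
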